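\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pa}{pa}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}
\begin{frontmatter}
\title{The reach of repetitive regression in linear acyclic models with latent confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Repetitive causal discovery (RCD) is built from two operations: taking a least squares residual and testing independence. This paper asks what these operations can achieve when every residual may be reused, and determines exactly which residuals can be produced. In a connected model with at least three observed variables and generic parameters, an error term is an iterated residual, up to scale, if and only if its coefficients are rationally identifiable from the covariance matrix. One explanatory variable per regression always suffices. Allowing $n$ of them only saves time: bow-free graphs with $p$ variables and bounded in-degree need $\Theta(p/\log(n+1))$ rounds in the worst case. As an application, simple regressions and independence tests recover a class of graphs that strictly contains the bow-free graphs. Two examples show that no amount of repetition recovers the target graph of RCD in every model.
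\end{abstract}

\begin{keyword}
Causal discovery \sep Latent confounders \sep Regression residuals \sep Rational identifiability
\end{keyword}
\end{frontmatter}

\section{Introduction}

A common way to learn causal structure from non-Gaussian data is to regress one variable on others and test the residual for independence. DirectLiNGAM~\cite{direct} and ParceLiNGAM~\cite{parce} work in this way. So does the repetitive causal discovery (RCD) method of Maeda and Shimizu~\cite{rcd}, which removes the effects of known ancestors, regresses the resulting residuals on one another with at most $n$ explanatory variables, and repeats.

Latent confounders bias least squares, and Wang and Drton~\cite{bang} gave a graph on which RCD fails. Their method BANG replaces least squares by a debiased estimator. It recovers every \emph{bow-free} graph, that is, every graph in which no parent is confounded with its child. Methods based on overcomplete independent component analysis or higher-order cumulants can also handle bows when the confounding is linear~\cite{hoyer,schkoda,caihara}. These results do not say whether the limitation lies in RCD or in least squares itself.

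Related results exist for a known graph. Yao and Evans~\cite{yao} characterized the edges that are identified by a regression coefficient. Larger classes are identified by linear systems, which can use previously recovered errors as instruments~\cite{brito,htc,aux,mareis}. All of these are special cases of \emph{rational identifiability}, for which general formulas are obtained by computer algebra~\cite{garcia,hollering}. To our knowledge, it has not been asked which of these formulas can be realized by taking residuals alone.

This paper shows that all of them can. The contributions are the following.
\begin{itemize}
\item We determine the set of all iterated residuals (Theorem~\ref{th:main}). It realizes every rational identification formula, and it expresses every homogeneous polynomial constraint on the covariance matrix as a zero correlation (Theorem~\ref{th:id}). If regressions must follow the causal order, repetition recovers no additional error term (Theorem~\ref{th:forward}).
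\item We extend discovery by residuals and independence tests from bow-free graphs to all rationally identifiable graphs without \emph{nested} bows, under a condition that excludes cancellation of confounders (Theorem~\ref{th:disc}). Neither graphical condition can be dropped.
\item We give matching bounds on the number of rounds of repetition as a function of RCD's argument $n$ (Theorem~\ref{th:rounds}).
\end{itemize}

Our proof uses the classical encoding of arithmetic by incidence, due to von Staudt and von Neumann~\cite{neumann}. Its closest relatives come from quantum logic. Havlicek and Svozil~\cite{havlicek} determined when iterated cross products of three vectors in $\mathbb{R}^3$ give a dense set of directions. Herrmann, Sokoli and Ziegler~\cite{herrmann} simulated arithmetic by cross products. Here the only operation is the residual, the dimension is arbitrary, and the numbers being processed are the covariances of the initial vectors themselves.

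\section{Problem definition}

\subsection{Data generation process}

We use the model of~\cite{rcd},
\begin{equation}\label{eq:model}
{\bf x}=B{\bf x}+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon=\Lambda{\bf f}+{\bf e}.
\end{equation}
The variables $x_1,\dots,x_p$ are observed and $B=(b_{ij})$ is acyclic. The latent confounders $f_k$ and the external effects $e_i$ are mutually independent, centered and non-Gaussian, with finite positive variances. We call $\varepsilon_i$ the \emph{error} of $x_i$, and write $\Sigma=(\sigma_{ij})=\cov({\bf x})$ and $\Omega=\cov(\boldsymbol\varepsilon)$.

The graph $G$ has an edge $j\to i$ if $b_{ij}\ne0$, and an edge $i\leftrightarrow j$ if $x_i$ and $x_j$ share a latent confounder. A pair with both edges is a \emph{bow}. The parents of $i$ form the set $\pa(i)$. Throughout, $p\ge3$ and $G$ is connected.

Let $\theta$ collect the nonzero entries of $B$ and $\Lambda$ and the variances of ${\bf f}$ and ${\bf e}$. We call $\theta$ \emph{generic} if its entries are algebraically independent over $\Q$. This holds for almost every $\theta$.

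\begin{defn}
The coefficient $b_{ij}$ is \emph{rationally identifiable} if there are polynomials $g,h$ over $\Q$ such that $h(\Sigma(\theta))\,b_{ij}=g(\Sigma(\theta))$ identically in $\theta$, and $h(\Sigma(\theta))$ is not identically zero.
\end{defn}

Real polynomials give the same notion: apply to their coefficients a $\Q$-linear map $\mathbb{R}\to\Q$ that keeps $h(\Sigma(\theta))$ nonzero.

\subsection{Research goals}

A \emph{form} is a linear combination of $x_1,\dots,x_p$. We write $u\simeq w$ if $u$ is a nonzero multiple of $w$. Let $r(u\mid z_1,\dots,z_m)$ be the residual of the orthogonal projection of $u$ on the span of $z_1,\dots,z_m$, with covariance as the inner product. The regression is \emph{simple} if $m=1$. Rescaling the arguments only rescales the residual, so we treat forms up to $\simeq$.

\begin{defn}
A \emph{program} starts with the forms $x_1,\dots,x_p$ and performs a fixed finite sequence of steps. Each step makes $r(u\mid z_1,\dots,z_m)$ available, where $m\le n$ and the arguments are already available. A \emph{round} consists of any number of steps whose arguments were available before the round. A nonzero form is \emph{reachable} if some program produces it up to $\simeq$.
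\end{defn}

A program cannot add two forms or choose a coefficient. A \emph{regress-and-test algorithm} performs such steps and branches on whether two available forms are independent or uncorrelated. Tests are answered at the population level. In particular, the algorithm can test whether a form is zero.

At the population level, RCD is such an algorithm. Its HSIC regression changes no test result, because a residual that is independent of each explanatory variable equals the least squares residual. Its normality test rejects every nonzero form, by Cram\'er's theorem.

Our goals are to determine the reachable forms, the role of $n$, and the consequences for the target of RCD. That target consists of the confounded pairs ($\bf C$) and the directed edges between unconfounded pairs ($\bf P$).

We will use the following \emph{transfer principle}. The coefficients of the outputs of a program are computed from $\Sigma$ by field operations and zero tests. Hence they lie in the field $\Q(\Sigma)$ generated by the entries of $\Sigma$. A field isomorphism that takes $\Sigma$ to another covariance matrix $\Sigma'$ takes the outputs at $\Sigma$ to the outputs at $\Sigma'$.

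\section{Proposed method}

\subsection{The framework}

The construction has three steps. (1) Simple regressions are combined to intersect linear spans. (2) A number $a$ is stored as the direction of a form $y_i-ay_j$, where $y_i$ is a rescaled $x_i$, and intersections perform arithmetic on stored numbers. (3) Regressions in both directions along a spanning tree fix the scales and store the covariances. We then apply the construction to error terms and to causal graphs.

Sections~\ref{sec:meet} and~\ref{sec:arith} only assume that $\Sigma$ is positive definite. They therefore also hold exactly for centered data columns and their sample covariance matrix.

\subsection{Finding intersections of linear spans}\label{sec:meet}

The first lemma writes two-stage least squares in terms of residuals alone.

\begin{lem}\label{lem:iv}
Let $u,w$ be linearly independent and let $\cov(w,z)\ne0$. Put
\[
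u'=r(u\mid w),\quad z_1=r(z\mid w),\quad z_2=r(z_1\mid u'),\quad z_3=r(z\mid z_2).
\]
Then
\[
r(u'\mid z_3)\simeq u-\frac{\cov(u,z)}{\cov(w,z)}\,w .
\]
\end{lem}

\begin{proof}
The forms $w,u'$ are an orthogonal basis of the plane $L$ spanned by $u,w$. So $z_2$ is the component of $z$ orthogonal to $L$, and $z_3=z-z_2$ is the projection of $z$ on $L$. This also holds if $z_2=0$.

Since $\cov(w,z_3)=\cov(w,z)\ne0$, the form $z_3$ is not a multiple of $u'$. Thus $r(u'\mid z_3)$ is a nonzero element of $L$ that is orthogonal to $z_3$, and hence to $z$. Such an element is unique up to scale, and the right side is one.
\end{proof}

Let $E(u,w;z_1,\dots,z_m)$ denote the output of these five regressions when $z=r(w\mid z_1,\dots,z_m)$. By Gram--Schmidt orthogonalization, the regression that gives $z$ can be replaced by $O(m^2)$ simple ones.

\begin{lem}\label{lem:meet}
Let $Z$ be the span of $z_1,\dots,z_m$. If $u,w$ are linearly independent, $w\notin Z$ and $u-tw\in Z$, then $E(u,w;z_1,\dots,z_m)\simeq u-tw$.
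\end{lem}

\begin{proof}
The form $z$ is nonzero and orthogonal to $Z$. Hence $\cov(w,z)=\var(z)>0$ and $\cov(u,z)=t\cov(w,z)$. Apply Lemma~\ref{lem:iv}.
\end{proof}

The hypotheses of Lemma~\ref{lem:meet} do not involve $\Sigma$, so this step has no exceptional covariance matrices.

\subsection{Finding all reachable forms}\label{sec:arith}

Let $T$ be a spanning tree on $\{1,\dots,p\}$ with $\sigma_{ij}\ne0$ on its edges. Put $y_1=x_1/\sqrt{\sigma_{11}}$. If $j$ is the neighbor of $i$ on the path in $T$ from $i$ to $1$, put
\[
y_i=\frac{\var(y_j)}{\cov(x_i,y_j)}\,x_i .
\]
Let $\Gamma=(\gamma_{ij})=\cov({\bf y})$. Then $\gamma_{11}=1$, and $\gamma_{ij}=\gamma_{jj}$ for each such pair $i,j$. The $y_i$ are available from the start, since $y_i\simeq x_i$.

For $i\ne j$ write $[a]_{ij}=y_i-ay_j$. The number $a$ is \emph{stored} if some $[a]_{ij}$ is available. Note that $[0]_{ij}=y_i$ and
\begin{equation}\label{eq:inv}
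[a]_{ij}\simeq[1/a]_{ji}\qquad(a\ne0).
\end{equation}
The next lemma is von Staudt's arithmetic in our setting; compare \cite[Lemma~8]{herrmann}.

\begin{lem}\label{lem:arith}
Suppose that all $[1]_{ij}$ are available and that $a,b$ are stored. Then $O(1)$ simple regressions produce $[a]_{ij}$ for any prescribed pair. They also suffice to store $-1$, $a\pm b$, $ab$ and, if $b\ne0$, $a/b$.
\end{lem}

\begin{proof}
Let $i,j,k$ be distinct, and let $q=y_i-\sum_{l\in S}a_ly_l$ with $i,k\notin S$. We claim that
\begin{align}
E(y_i,y_k;\ [a]_{ij},[b]_{jk})&\simeq[ab]_{ik},\label{eq:mul}\\
E(q,y_k;\ [b]_{ik},(y_l)_{l\in S})&\simeq q-by_k,\label{eq:append}\\
E(y_i,y_j;\ y_i-ay_j-by_k,[1]_{kj})&\simeq[a+b]_{ij},\label{eq:add}\\
E([1]_{ij},y_k;\ y_i,[1]_{jk})&\simeq y_i-y_j+y_k,\label{eq:neg1}\\
E(y_i,y_k;\ y_i-y_j+y_k,y_j)&\simeq[-1]_{ik}.\label{eq:neg2}
\end{align}
In each line, the first two arguments $u,w$ are linearly independent. The forms after the semicolon, together with $w$, are also linearly independent, because they are triangular in the $y$'s. The right side has the shape $u-tw$ and lies in the span of the forms after the semicolon. For example, $[ab]_{ik}=[a]_{ij}+a[b]_{jk}$ and $[a+b]_{ij}=(y_i-ay_j-by_k)+b[1]_{kj}$. Lemma~\ref{lem:meet} proves the claim.

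Equation~\ref{eq:mul} with one factor equal to $1$ changes either index of a stored number. As $p\ge3$, three such changes reach any pair. Products follow from Equation~\ref{eq:mul} and inverses from Equation~\ref{eq:inv}. Sums follow from Equation~\ref{eq:append} with $q=[a]_{ij}$ and then Equation~\ref{eq:add}. Equations~\ref{eq:neg1} and~\ref{eq:neg2} store $-1$.
\end{proof}

\begin{lem}\label{lem:load}
A program that depends only on $T$ produces all $[1]_{ij}$ and stores all $\gamma_{ij}$. It uses $O(p^2)$ simple regressions in $O(\log p)$ rounds.
\end{lem}

\begin{proof}
For all $i\ne j$,
\begin{equation}\label{eq:input}
r(x_i\mid x_j)\simeq[\gamma_{ij}/\gamma_{jj}]_{ij}.
\end{equation}
On an edge of $T$ with $\gamma_{ij}=\gamma_{jj}$, this gives $r(x_i\mid x_j)\simeq[1]_{ij}$ and $r(x_j\mid x_i)\simeq[\gamma_{jj}/\gamma_{ii}]_{ji}$. By Equation~\ref{eq:inv}, we have $[1]_{ij}$ and $[\gamma_{ii}/\gamma_{jj}]_{ij}$ for both orientations of every edge.

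Equation~\ref{eq:mul} extends both families to all pairs, with one application per pair and family. Splitting each path of $T$ at its middle vertex gives $O(\log p)$ rounds. The pair $(i,1)$ stores $\gamma_{ii}$. Finally, multiply the number in Equation~\ref{eq:input} by $\gamma_{jj}$, using Lemma~\ref{lem:arith}.
\end{proof}

\begin{theo}\label{th:main}
Let $p\ge3$, and let $\Sigma$ be positive definite and nonzero on the edges of a spanning tree $T$.
\begin{enumerate}
\item[(1)] Suppose that $s$ operations $+,-,\times,\div$ compute numbers $a_j$ $(j\ne i)$ from $1$ and the entries of $\Gamma$, without division by zero. Then $O(s+p^2)$ simple regressions produce $y_i-\sum_{j\ne i}a_jy_j$ up to scale. The program depends only on $T$, $i$ and the sequence of operations.
\item[(2)] For every $n\ge1$, a nonzero form is reachable if and only if it is proportional to a linear combination of $y_1,\dots,y_p$ with coefficients in $\Q(\Gamma)$.
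\end{enumerate}
\end{theo}

\begin{proof}
(1) Lemmas~\ref{lem:arith} and~\ref{lem:load} store the $a_j$. Start from $y_i$ and append the terms one at a time by Equation~\ref{eq:append}.

To count these last steps, orthogonalize the $y_j$ $(j\ne i)$ once, in the order in which they are appended. This takes $O(p^2)$ simple regressions. The multiple regression in Equation~\ref{eq:append} equals $r\bigl(r(y_k\mid y_S)\mid r([a_k]_{ik}\mid y_S)\bigr)$, where $y_S=(y_l)_{l\in S}$. It now takes $O(p)$ simple regressions, and it is needed $p-1$ times.

(2) By the normal equations, the combinations with coefficients in $\Q(\Gamma)$ are closed under taking residuals. Conversely, divide such a combination by one of its nonzero coefficients and apply (1).
\end{proof}

Both hypotheses are needed. For $p=2$, only $x_1$, $x_2$, $r(x_1\mid x_2)$ and $r(x_2\mid x_1)$ are reachable. If no tree $T$ exists, the variables split into two uncorrelated groups, and no residual mixes them.

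\subsection{Finding the error of each variable}

Call a polynomial $g$ \emph{homogeneous} if $g(D\Sigma D)=d^\alpha g(\Sigma)$ for some monomial $d^\alpha$ and all $D=\operatorname{diag}(d_1,\dots,d_p)$. Every polynomial is the sum of its homogeneous parts $g_\alpha$.

Rescaling ${\bf x}$ by an invertible $D$ preserves the model of Equation~\ref{eq:model}. It changes $\Sigma$ to $D\Sigma D$ and $b_{ij}$ to $d_ib_{ij}/d_j$. In particular, a polynomial vanishes on the model if and only if its homogeneous parts do.

\begin{theo}\label{th:id}
\begin{enumerate}
\item[(1)] Let $\theta$ be generic and $J\subseteq\pa(i)$. The form $x_i-\sum_{j\in J}b_{ij}x_j$ is reachable if and only if every $b_{ij}$ with $j\in J$ is rationally identifiable. In that case, one program of simple regressions works for all generic $\theta$. The choice $J=\pa(i)$ gives the error $\varepsilon_i$.
\item[(2)] Let $g$ be a homogeneous polynomial over $\Q$ and let $T$ be a spanning tree. One program of simple regressions produces, for every positive definite $\Sigma$ that is nonzero on $T$, two nonzero forms that are uncorrelated if and only if $g(\Sigma)=0$.
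\end{enumerate}
\end{theo}

\begin{proof}
(1) If the form is reachable, the ratios of its coefficients lie in $\Q(\Sigma)$. So $h(\Sigma)b_{ij}=g(\Sigma)$ at $\theta$ for some polynomials $g,h$ with $h(\Sigma)\ne0$. As $\theta$ is generic, this equation is an identity.

Conversely, take an identity $h(\Sigma)b_{ij}=g(\Sigma)$, and choose $\alpha$ such that $h_\alpha(\Sigma(\theta))$ is not identically zero. Apply the identity to the rescaled model and compare the coefficients of $d^\alpha d_i/d_j$. This gives an identity of the same kind with $h_\alpha$ in place of $h$. So we may assume that $h$ is homogeneous.

Let $T$ be a spanning tree of $G$. For adjacent vertices, the covariance is a nonzero polynomial in $\theta$, as one sees by setting the coefficients that do not belong to the edge to zero. So $\Sigma$ is nonzero on $T$ for every generic $\theta$.

Write $y_k=d_kx_k$. Homogeneity gives $h(\Gamma)\ne0$. Since ${\bf y}$ follows the rescaled model, $a_j:=g(\Gamma)/h(\Gamma)=d_ib_{ij}/d_j$. Theorem~\ref{th:main} now produces
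\[
y_i-\sum_{j\in J}a_jy_j=d_i\Bigl(x_i-\sum_{j\in J}b_{ij}x_j\Bigr).
\]

(2) Produce $u=y_1-g(\Gamma)y_2$ and $w=r(y_2\mid y_1)$. Then $\cov(u,w)=-g(\Gamma)\var(w)$. By homogeneity, $g(\Gamma)=0$ if and only if $g(\Sigma)=0$.
\end{proof}

Part (1) covers all half-trek identifiable graphs, and also the rationally identifiable graphs that the half-trek criterion misses~\cite{htc}. It excludes a coefficient that $\Sigma$ determines only up to two or more values. Part (2) covers tetrad constraints, Verma constraints and the determinantal constraints of~\cite{ommen}.

The construction regresses causes on their effects and reuses the results. This cannot be avoided. Fix a causal order. Give $x_i$ the label $i$, and give a residual the label of its response variable. Call a step \emph{forward} if the labels of all explanatory variables precede the label of the response.

\begin{theo}\label{th:forward}
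For generic $\theta$, the error $\varepsilon_i$ is reachable by forward steps if and only if no proper ancestor of $x_i$ shares a latent confounder with $x_i$. In that case, $\varepsilon_i$ is the residual of $x_i$ on its parents.
\end{theo}

\begin{proof}
If there is no such ancestor, $\varepsilon_i$ is independent of the parents and is therefore the residual of $x_i$ on them. Gram--Schmidt orthogonalization in causal order computes it by simple forward steps.

Conversely, by induction, a form with label $i$ obtained by forward steps is $x_i$ plus a combination of earlier variables, and its variance is at most $\var(x_i)$. So an output proportional to $\varepsilon_i$ has label $i$ and equals $\varepsilon_i$. By the transfer principle, the same program outputs $\varepsilon_i$ for every generic $\theta$. By continuity, for all $\theta$,
\[
0\le\var(x_i)-\var(\varepsilon_i)={\bf b}^\top\cov({\bf x}_{\pa(i)})\,{\bf b}+2\,{\bf b}^\top\cov({\bf x}_{\pa(i)},\varepsilon_i),
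\]
where ${\bf b}=(b_{ij})_{j\in\pa(i)}$. The two covariances do not depend on ${\bf b}$, so the second one vanishes identically.

If an ancestor shared a confounder with $x_i$, a directed path from it to some parent $x_j$ would contribute a monomial to $\cov(x_j,\varepsilon_i)$. This polynomial in $\theta$ has nonnegative coefficients, so it would not vanish identically.
\end{proof}

\subsection{Identifying causal graphs that contain bows}

We now let $G$ be unknown. Put $N[i]=\{i\}\cup\{j:j\leftrightarrow i\}$. We use three conditions.
\begin{enumerate}
\item[(A1)] The entries of $B$ and of the upper triangle of $\Omega$ that $G$ allows to be nonzero are algebraically independent over $\Q$.
\item[(A2)] The errors $\varepsilon_i$ and $\varepsilon_j$ are independent whenever $j\notin N[i]$.
\item[(A3)] If $\sum_i\alpha_i\varepsilon_i$ and $\sum_j\beta_j\varepsilon_j$ are independent, then $\alpha_i\beta_j=0$ whenever $j\in N[i]$.
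\end{enumerate}
Condition (A3) is Assumption~1 of Tramontano, Drton and Etesami~\cite{tde}, who use it as their genericity condition for arbitrary nonlinear confounding. To verify it in Equation~\ref{eq:model}, we need the Darmois--Skitovitch theorem~\cite{darmois,skitovitch}: if two linear combinations of independent variables are independent, then every variable that has a nonzero coefficient in both is Gaussian.

\begin{lem}\label{lem:A}
Suppose that each confounded pair has a latent confounder with no other child. Then (A1)--(A3) hold for generic $\theta$.
\end{lem}

\begin{proof}
The confounders with two children and the variances of ${\bf e}$ let $\Omega$ fill an open set of symmetric matrices with the zero pattern of $G$. So a nonzero polynomial in $(B,\Omega)$ is a nonzero polynomial in $\theta$, which gives (A1). Condition (A2) is immediate.

For (A3), the source $e_i$ gives $\alpha_i\beta_i=0$ for all $i$. If $\alpha_i\beta_j\ne0$ for an edge $i\leftrightarrow j$, it follows that $\alpha_j=\beta_i=0$. The confounder whose only children are $x_i,x_j$ then occurs in both forms, a contradiction.
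\end{proof}

The same argument shows that, in these models, rational identifiability depends only on $G$. We call $G$ rationally identifiable if all its coefficients are.

\begin{defn}
An edge $j\to i$ is a \emph{nested bow} if $N[i]\subseteq N[j]$ or $N[j]\subseteq N[i]$. The class $\mathcal G$ consists of the connected, rationally identifiable graphs on $\{1,\dots,p\}$ without nested bows.
\end{defn}

A nested bow is a bow, and bow-free graphs are rationally identifiable (see~\cite{brito}, or Equation~\ref{eq:rec} below). So $\mathcal G$ contains all connected bow-free graphs. It also contains graphs with many bows. An example is the path $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow p$ with the edges $i\to i+1$ for $2\le i\le p-2$, where $b_{i+1,i}=\sigma_{1,i+1}/\sigma_{1i}$.

Algorithm~\ref{alg} tries every graph in $\mathcal G$. The class and its programs do not depend on the data, and they can be computed by Gr\"obner bases~\cite{garcia}. The selection rule is borrowed from Maeda and Shimizu, who tune RCD on real data by minimizing the number of confounded pairs.

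\begin{algorithm}
\DontPrintSemicolon
\ForEach{$G'\in\mathcal G$}{
Run the programs of Theorem~\ref{th:id} for the errors of $G'$, obtaining $u_1,\dots,u_p$\;
Reject $G'$ unless each $u_i$ is a combination of $x_i$ and its parents in $G'$, with a nonzero coefficient on $x_i$\;
Reject $G'$ unless $u_i$ and $u_j$ are independent for every pair that is unconfounded in $G'$\;
}
Choose a remaining $G'$ with the fewest confounded pairs\;
Delete each edge $j\to i$ for which $x_j$ does not occur in $u_i$\;
\Return{$G'$ and its forms $u_1,\dots,u_p$}
\caption{Recover the graph and the errors}\label{alg}
\end{algorithm}

Membership in a span is a zero test on a residual, so this is a regress-and-test algorithm with $n=1$.

Its correctness rests on a lemma about matrices. Call a square matrix \emph{admissible} for a preorder on its indices if it has unit diagonal, is lower triangular in some ordering of the indices, and vanishes at $(i,j)$ whenever $i\ne j$ are comparable.

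\begin{lem}\label{lem:rigid}
Let $W$ be admissible for $\preceq$, and let $W'=MW$ be admissible for $\preceq'$. Let $\pi$ be a permutation such that, for all $i,j$,
\[
j\preceq i\iff\pi(j)\preceq'\pi(i),\qquad M_{\pi(i)i}\ne0,\qquad M_{\pi(i)j}\ne0\ \Rightarrow\ j\preceq i .
\]
Then $M=I$ and $\pi$ is the identity.
\end{lem}

\begin{proof}
We use induction on the size; size one is clear. Order the indices so that $W$ is lower triangular, and let $k$ be the last. Column $k$ of $W$ is the $k$th unit vector, so $M$ and $W'$ have the same column $k$.

In particular $M_{kk}=1$. Hence $k\preceq\pi^{-1}(k)$, and so $\pi(k)\preceq'k$. Since $W'_{\pi(k)k}=M_{\pi(k)k}\ne0$, admissibility forces $\pi(k)=k$. Next, if $M_{\pi(i)k}\ne0$, then $k\preceq i$ and thus $k\preceq'\pi(i)$. Admissibility now forces $\pi(i)=k$. So column $k$ of $M$ is the $k$th unit vector.

Deleting row and column $k$ therefore preserves all hypotheses. By induction, $\pi$ is the identity and $M$ agrees with $I$ outside row $k$.

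Suppose that $M_{kj}\ne0$ for some $j\ne k$, and take the last such $j$. Triangularity gives $W'_{kj}=W_{kj}+M_{kj}$. But $j\preceq k$ and $j\preceq'k$, so $W_{kj}=W'_{kj}=0$, a contradiction.
\end{proof}

\begin{theo}\label{th:disc}
Let ${\bf x}=B{\bf x}+\boldsymbol\varepsilon$ satisfy (A1)--(A3) for a graph $G\in\mathcal G$. The confounding need not be linear. Then Algorithm~\ref{alg} returns $G$ and forms $u_i\simeq\varepsilon_i$. In particular, it recovers $\bf C$, $\bf P$ and the direction of every bow.
\end{theo}

\begin{proof}
By (A1), Theorem~\ref{th:id} and the transfer principle, the programs for $G$ output the errors. By (A2), $G$ is not rejected.

Let $G'$ be the chosen graph, and scale its forms so that $x_i$ has coefficient $1$ in $u_i$. Write ${\bf u}=W'{\bf x}=M\boldsymbol\varepsilon$. Then $W'=MW$ with $W=I-B$. As $M$ is invertible, some permutation $\pi$ has $M_{\pi(i)i}\ne0$ for all $i$.

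Suppose that $\pi(i)\ne\pi(l)$ are unconfounded in $G'$. Then $u_{\pi(i)}$ and $u_{\pi(l)}$ are independent. As in \cite[Lemma~3.3]{tde}, condition (A3) gives
\begin{equation}\label{eq:sep}
M_{\pi(i)j}\ne0\ \Rightarrow\ l\notin N[j].
\end{equation}
Taking $j=i$ shows that $\pi$ maps confounded pairs of $G$ to confounded pairs of $G'$. By the choice of $G'$, it is an isomorphism of the two bi-directed graphs.

Equation~\ref{eq:sep} therefore applies to every $l\notin N[i]$. It shows that $M_{\pi(i)j}\ne0$ implies $N[j]\subseteq N[i]$. Define $j\preceq i$ by $N[j]\subseteq N[i]$, and define $\preceq'$ in the same way in $G'$. Neither graph has a nested bow, so $W$ and $W'$ are admissible. Lemma~\ref{lem:rigid} gives $W'=W$ and shows that $\pi$ is the identity.
\end{proof}

\section{Performance evaluation}

Our evaluation is analytical. We first count the rounds needed to produce the errors, and then examine graphs outside $\mathcal G$.

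\subsection{Performance on bow-free structures}

In a bow-free graph, $\varepsilon_v$ is uncorrelated with $\varepsilon_u$ for each parent $u$ of $v$. Put $m_{uk}=\cov(\varepsilon_u,x_k)$. We obtain the known recursion~\cite{brito,bang}
\begin{equation}\label{eq:rec}
\sum_{k\in\pa(v)}m_{uk}b_{vk}=m_{uv}\quad(u\in\pa(v)),\qquad
m_{uk}=\sigma_{uk}-\sum_{j\in\pa(u)}b_{uj}\sigma_{jk}.
\end{equation}
The determinant of each system is a polynomial in $\theta$ that is nonzero at $B=0$, $\Lambda=0$. It is therefore nonzero for generic $\theta$.

Multiple regression can evaluate several levels of this recursion at once. The next lemma uses Valiant's representation of a formula as a sum over paths~\cite{valiant}.

\begin{lem}\label{lem:formula}
Suppose that all $[1]_{ij}$ are available. Consider a formula in $+$ and $\times$ with $\ell$ leaves, all of which are stored numbers. If $2\ell-1\le n\le p-1$, its value can be stored in $O(1)$ rounds.
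\end{lem}

\begin{proof}
Build a weighted acyclic network with one source and one sink. A leaf is a single edge. For a product, connect two networks in series. For a sum, identify the two sinks and join a new source to the two old sources by edges of weight $1$. The value of the formula is the sum of the weights of the paths from source to sink. There are $m\le2\ell-1$ vertices other than the sink, and each has one or two outgoing edges.

Number the vertices $1,\dots,m+1$ in topological order, and let $a_{ij}$ be the edge weights. Lemma~\ref{lem:arith} and Equation~\ref{eq:append} produce all $z_i=y_i-\sum_ja_{ij}y_j$ $(i\le m)$ in $O(1)$ rounds.

Let $t_i$ be the sum over paths from $i$ to the sink. By backward induction, $y_i-t_iy_{m+1}$ lies in the span of $z_1,\dots,z_m$. By triangularity, $y_{m+1}$ does not. Lemma~\ref{lem:meet} gives $E(y_1,y_{m+1};z_1,\dots,z_m)\simeq[t_1]_{1,m+1}$.
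\end{proof}

\begin{theo}\label{th:rounds}
Let $1\le n\le p-1$ and let $\theta$ be generic.
\begin{enumerate}
\item[(1)] In a connected bow-free graph with at most $\Delta$ parents per vertex, all errors can be produced in $O_\Delta(p/\log(n+1))$ rounds.
\item[(2)] For every even $p\ge4$, there is such a model with $\Delta=2$ in which every program needs more than $p/(2\log_2(2n+1))$ rounds to produce $\varepsilon_p$.
\end{enumerate}
\end{theo}

\begin{proof}
(1) We work with ${\bf y}$ and compute a nonzero multiple ${\bf w}_v$ of the coefficient vector of each $\varepsilon_v$. For a root, this is a unit vector. Otherwise consider the matrix with entries $\cov({\bf w}_u^\top{\bf y},y_k)$, where $u\in\pa(v)$ and $k\in\pa(v)\cup\{v\}$. By Equation~\ref{eq:rec}, it has full row rank and its kernel contains the desired vector. So its signed maximal minors can serve as ${\bf w}_v$.

This computes all ${\bf w}_v$ from $\pm1$ and $\Gamma$ by a circuit of binary sums and products, of depth $O_\Delta(p)$. Lemmas~\ref{lem:arith} and~\ref{lem:load} store its inputs in $O(\log p)$ rounds, which is within the claimed bound.

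If $n\le2$, evaluate the circuit level by level with Lemma~\ref{lem:arith}. Otherwise cut it into blocks of $L=\lfloor\log_2(n+1)\rfloor-1$ levels. Each gate in a block is a formula with at most $2^L$ leaves, which are inputs or gates of earlier blocks. By Lemma~\ref{lem:formula}, a block takes $O(1)$ rounds. Finally, divide ${\bf w}_v$ by its $v$th entry and apply Equation~\ref{eq:append} at most $\Delta$ times.

(2) We use a degree argument, as is standard for parallel arithmetic~\cite{kung}. Take the edges $j\to j+1$ for all $j<p$, and $j\to j+2$ for even $j<p$. Give each remaining pair its own latent confounder.

At $(B,\Omega)=(0,I)$, the differential of $\Sigma$ is $dB+dB^\top+d\Omega$. It is surjective because every pair has an edge. By Lemma~\ref{lem:A}, the $\sigma_{ij}$ $(i\le j)$ are therefore algebraically independent, and we treat them as indeterminates.

\noindent\underline{\bf Degree of a residual:}
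Suppose that all available forms, suitably scaled, have polynomial coefficients of degree at most $\delta$. Their covariances then have degree at most $2\delta+1$. In a regression, discard linearly dependent explanatory variables and multiply the residual by the Gram determinant of the rest. By Cramer's rule, the new coefficients have degree at most $n(2\delta+1)+\delta$. Starting from $\delta=0$, the degree after $t$ rounds is at most
\[
\delta_t=\frac{(2n+1)^t-1}{2}.
\]

\noindent\underline{\bf Degree of the error:}
Equation~\ref{eq:rec} expresses each $b_{vk}$ as a rational function of a symmetric matrix. We evaluate it on the line of symmetric matrices $\Sigma_\xi$ with unit diagonal,
\[
\sigma_{12}=\xi,\qquad \sigma_{j,j+2}=\sigma_{j,j+3}=1\quad(j\text{ odd},\ j\le p-3),
\]
and zeros elsewhere above the diagonal. This step is algebraic and does not need positive definiteness.

First, $b_{21}=\xi$. Let $u\le p-2$ be even, and put $\tau=b_{u,u-1}$ and $v=u+2$. Put $\mu=1-\xi^2$ if $u=2$, and $\mu=1$ otherwise. Then
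\[
(m_{uu},m_{u,u+1},m_{uv})=(\mu,-\tau,-\tau),
\]
so $\beta:=b_{u+1,u}=-\tau/\mu$. It follows that
\[
(m_{u+1,u},m_{u+1,u+1},m_{u+1,v})=(-\beta,1,0).
\]
The system for $v$ becomes $b_{vu}+\beta b_{v,u+1}=\beta$ and $-\beta b_{vu}+b_{v,u+1}=0$. Hence
\[
b_{v,v-1}=\frac{\beta^2}{1+\beta^2}.
\]
By induction, all determinants in the recursion equal $1$ at $\xi=0$, and the order of vanishing at $\xi=0$ doubles at each step. So $b_{p,p-1}$ vanishes to order exactly $2^{p/2-1}$.

Write $b_{p,p-1}=g/h$ in lowest terms. The recursion provides a denominator that is nonzero at $\Sigma_0$, and $h$ divides it. So $h(\Sigma_0)\ne0$. Thus $g(\Sigma_\xi)$ is a nonzero polynomial in $\xi$ with a zero of order $2^{p/2-1}$, and $\deg g\ge2^{p/2-1}$.

If $\varepsilon_p$ is produced in $t$ rounds, then $b_{p,p-1}$ is a ratio of polynomials of degree at most $\delta_t$. So $\deg g\le\delta_t$, which gives $(2n+1)^t>2^{p/2}$.
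\end{proof}

Thus no fixed number of rounds suffices, even when the graph is known and $n$ is unrestricted.

\subsection{Performance on structures outside the class}

In the following two examples, each confounded pair has exactly one confounder, which has no other child, and $\theta$ is generic. By (A3), two nonzero forms are independent exactly when their supports in the basis $\boldsymbol\varepsilon$ are disjoint and are not joined by a bi-directed edge.

\noindent\underline{\bf A nested bow:}
Let $G_1$ have the edges $1\to2\to3$ and $2\leftrightarrow3$. Let $G_2\in\mathcal G$ have the edges $1\to2$, $1\to3$ and $2\leftrightarrow3$. Both graphs are rationally identifiable and have six free entries in $(B,\Omega)$. So in both, the six covariances are algebraically independent.

In both graphs, two nonzero forms are independent exactly when one is proportional to $x_1$ and the other is uncorrelated with $x_1$. By the transfer principle, every regress-and-test algorithm receives the same answers on $G_1$ and $G_2$. The two graphs have different targets $\bf P$.

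\noindent\underline{\bf A coefficient that is not rationally identifiable:}
Let $G_3$ have the cycle $1\leftrightarrow3\leftrightarrow2\leftrightarrow4\leftrightarrow1$ and the edges $1\to3$ and $1\to4$. It has no nested bow. Let $G_4\in\mathcal G$ have the same cycle, the edge $3\leftrightarrow4$, and no directed edge.

In both graphs $\sigma_{12}=0$. In $G_4$, the other nine covariances are algebraically independent. In $G_3$, the equation $\cov(\varepsilon_3,\varepsilon_4)=0$ gives
\[
b_{41}=\frac{\sigma_{34}-b_{31}\sigma_{14}}{\sigma_{13}-b_{31}\sigma_{11}} .
\]
So the ten free entries of $(B,\Omega)$ are rational functions of $b_{31}$ and the nine covariances. These ten quantities are therefore algebraically independent. In particular $b_{31}\notin\Q(\Sigma)$, and $\varepsilon_3$ is not reachable.

Up to scale, the independent pairs of $G_3$ are $(x_1,x_2)$ and $(\varepsilon_3,\varepsilon_4)$. The only one of $G_4$ is $(x_1,x_2)$. Since $(\varepsilon_3,\varepsilon_4)$ can never be tested, the transfer principle again shows that all answers agree. The two graphs have different targets $\bf C$.

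\section{Conclusion}

We determined the forms that repeated least squares regression can produce. Along the causal order, repetition recovers no error term beyond those given by one regression on the parents. When residuals in both directions are reused, simple regressions recover exactly the errors whose coefficients are rationally identifiable. The argument $n$ does not change this set. For bow-free graphs of bounded in-degree, it reduces the worst-case number of rounds by a factor of order $\log(n+1)$. Together with independence tests, the residuals identify every graph in $\mathcal G$ under (A1)--(A3), but they determine neither $\bf C$ nor $\bf P$ in general.

These results describe what is possible with exact arithmetic and exact tests. Algorithm~\ref{alg} is an exhaustive search, and we have not studied its finite-sample behavior or the numerical stability of the programs. Finding an efficient search for sparse graphs in $\mathcal G$ remains open.

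\end{document}
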